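\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{defn}{Definition}
\newtheorem{pro}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\operatorname{E}}
\newcommand{\V}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\large\textbf{Logarithmic Gaussian Noise Makes Sums of Independent Bounded Vectors Log-Concave, with Application to Differentially Private Truncation under Multivariable Constraints}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A sanitized statistic meets every bounding, integrality and consistency constraint at once if it is the statistic of an actual data set. For statistics that are averages over records, we study the Gaussian mechanism truncated to data sets: a data set of $m$ records is drawn from a public product distribution, reweighted by a Gaussian density centered at the confidential statistic. This is not post-processing, and the attainable values need not form a convex set. We prove that if $m/\log m\ge Cn\sqrt\rho$, where $n$ is the original sample size and $C$ is an absolute constant, the mechanism satisfies $\rho$-zero-concentrated differential privacy at exactly the noise scale of the unconstrained Gaussian mechanism. The condition does not depend on the number of statistics or on the constraints among them. For $m=n$ it holds when $\rho\le c/\log^2n$, and we show that privacy can be lost almost entirely when $C/\log n\le\rho\le1$. The main result behind this is probabilistic. In any dimension, a sum of $m\ge2$ independent random vectors with supports of diameter at most one has a log-concave density once Gaussian noise of standard deviation $C\log m$ is added. The classical argument requires order $\sqrt m$. For finite record domains and a uniform reference distribution, we also bound the mean squared error and the mixing time of the Gibbs sampler.

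\vspace{0.4cm}
\noindent\textit{\textbf{keywords}}: truncated mechanism, multivariable constraints, concentrated differential privacy, log-concavity, exponential mechanism, Gibbs sampler
\end{abstract}

\section{Introduction}
Noise added for differential privacy (DP) often produces values that no data set could have produced, such as negative proportions, tables with conflicting margins, and indefinite covariance matrices. Liu (2016) analyzed two remedies for the Laplace mechanism when each statistic has its own public bounds. Truncation redraws the noise until the result is admissible, and boundary inflated truncation moves an inadmissible result to the nearest bound. She showed that neither raises the mean squared error (MSE) above that of the raw noise, and left multivariable constraints as an open problem.

The second remedy is post-processing, so it preserves privacy under any constraint. Truncation has the attraction of an explicit likelihood (Gong and Meng, 2020), but its normalizing constant depends on the confidential data. Even on an interval, truncated Laplace noise in general needs a larger scale than untruncated noise (Holohan et al., 2020). Under pure DP, truncation at most doubles the privacy loss (Gong and Meng, 2020). Gaussian noise has no such general guarantee. Truncating it to a convex set costs nothing, because the normalizing constant is then log-concave (Pr\'ekopa, 1973; see Gopi et al., 2022, for the privacy statement). Integer outputs with linear equalities and no bounds were treated by Dharangutte et al.\ (2023). For integer points with bounds, log-concavity results are available for two-way tables and totally unimodular systems (Leake and Mohammadi Yekta, 2026). Overlapping margins of a multiway table are in general not of that kind.

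In this paper we impose the strongest constraint: the release must be the statistic of a data set. We weight each attainable value by its probability under a public distribution with independent records. We show that once the noise exceeds the influence of one released record by a logarithmic factor, this truncation has no cost in concentrated DP, for \emph{every} collection of bounded statistics that are averages over records. We also show that a factor of at least the square root of a logarithm is needed.

The proof rests on a fact about sums. If $S$ is a sum of $m$ independent vectors with supports of diameter at most one, and $Z$ is standard Gaussian, then $S+\sigma Z$ has a log-concave density for $\sigma\ge C\log m$. The summands are otherwise arbitrary, and the conclusion holds at every point and in every dimension.

It is classical that compactly supported laws become log-concave under enough Gaussian smoothing (Lee and V\'azquez, 2003). Smoothing each summand separately and applying Pr\'ekopa's theorem requires $\sigma\ge\sqrt m/2$. Odlyzko and Richmond (1985) proved eventual log-concavity for high convolution powers of certain fixed laws on the integers. The conditional law of the summands given $S+\sigma Z$ is also a spin system with a repulsive quadratic interaction. Rapid mixing of Ising models is known when the interaction has small spectral width (Bauerschmidt and Bodineau, 2019; Eldan et al., 2022), and in certain cases with one large repulsive eigenvalue (Anari et al., 2024; Mikulincer and Sohn, 2025). Here the interaction may have many large eigenvalues, and only its diagonal is required to be small. To our knowledge, neither log-concavity nor rapid mixing was known in this generality.

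Section \ref{sec:prelim} reviews concentrated DP. Section \ref{sec:method} defines the mechanism and states the results. Section \ref{sec:examples} applies them to covariance matrices and proportions, and Section \ref{sec:discussion} lists what remains open. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{Definition of Concentrated Differential Privacy}
A data set is a list $\x=(x_1,\ldots,x_n)$ of records from a domain $\X$, with $n$ public. Two data sets are neighbors if they differ in one record. For $\alpha>1$, the R\'enyi divergence is $D_\alpha(P\|Q)=(\alpha-1)^{-1}\log\E_Q(dP/dQ)^\alpha$.

\begin{defn}[\textbf{zero-concentrated DP}; Bun and Steinke, 2016]
A mechanism $\mathcal R$ is $\rho$-zCDP if $D_\alpha(\mathcal R(\x)\|\mathcal R(\x'))\le\alpha\rho$ for all neighbors $\x,\x'$ and all $\alpha>1$.
\end{defn}

This implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$. By Pinsker's inequality, it also bounds the total variation distance between the two output laws by $\sqrt{\rho/2}$.

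\subsection{Gaussian Mechanism and Global Sensitivity}
We write $|\cdot|$ for the Euclidean norm. Let $q:\X\to\R^r$ be measurable, with $|q(x)-q(x')|\le\Delta$ for all $x,x'$ and a public bound $\Delta$. For a data set $\x$ of any size, let $\s(\x)$ be the average of $q$ over its records. At size $n$, the $l_2$ global sensitivity of $\s$ is at most $\Delta/n$. The Gaussian mechanism releases $\s(\x)+\sigma Z$, and it is $\rho$-zCDP with
\begin{equation}\label{eq:sigma}
\sigma=\frac{\Delta}{n\sqrt{2\rho}}.
\end{equation}

\section{Gaussian Mechanism Truncated to Data Sets}\label{sec:method}
\subsection{Definitions}
\begin{defn}[\textbf{Gaussian mechanism truncated to data sets}]\label{def:mech}
Fix $m\ge2$ and public reference distributions $\mu_1,\ldots,\mu_m$ on $\X$, and let $\sigma$ be as in Eqn \eqref{eq:sigma}. The mechanism draws $\x^*\in\X^m$ from the law proportional to
\begin{equation}\label{eq:mech}
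\exp\left(-\frac{|\s(\x^*)-\s(\x)|^2}{2\sigma^2}\right)\prod_{i=1}^m\mu_i(dx_i^*),
\end{equation}
and releases $\x^*$ and $\s^*=\s(\x^*)$.
\end{defn}

\begin{rem}[\textbf{realization by redrawing}]
Suppose $q$ is integer valued and $m=n$. Add discrete Gaussian noise of scale $n\sigma$ (Canonne et al., 2020) to the totals $n\s(\x)$, draw a data set from the reference distribution, and repeat both steps until the totals agree. The accepted data set has law \eqref{eq:mech}. Attainable values are thus weighted by their reference probabilities, whereas Liu (2016) weights the points of an interval equally. With uniform $\mu_i$, Eqn \eqref{eq:mech} is the exponential mechanism over data sets (McSherry and Talwar, 2007; Blum et al., 2008) with squared error as the score.
\end{rem}

For independent random vectors $X_1,\ldots,X_m$ with sum $S$, put
\begin{equation}\label{eq:f}
f(y)=\E\exp\left(-\frac{|y-S|^2}{2\sigma^2}\right).
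\end{equation}
Up to a constant, $f$ is the density of $S+\sigma Z$. Let $P_y$ be the conditional law of $(X_1,\ldots,X_m)$ given $S+\sigma Z=y$, that is, their joint law reweighted by $\exp(-|y-S|^2/2\sigma^2)/f(y)$. A subscript $y$ denotes moments under $P_y$. With $X_i=q(x_i^*)/m$, the law \eqref{eq:mech} is $P_{\s(\x)}$ and its normalizing constant is $f(\s(\x))$.

\subsection{Privacy and Statistical Properties of the Sanitized Results}
Proposition \ref{pro:main} is the main result. Propositions \ref{pro:priv} and \ref{pro:mix} give its consequences for the mechanism, and Proposition \ref{pro:lower} shows that its hypothesis is nearly necessary.

\begin{pro}[\textbf{log-concavity of noisy sums}]\label{pro:main}
There is an absolute constant $C_0\ge2$ with the following property. Let $m\ge2$, let $X_1,\ldots,X_m$ be independent random vectors in $\R^r$ whose supports have diameter at most $1$, and let $\sigma\ge C_0\log m$.\newline
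\textbf{(a)} The function $f$ is log-concave on $\R^r$. Equivalently, $\cov_y(S)\preceq\sigma^2I$ for every $y$.\newline
\textbf{(b)} If the supports are finite, then for all $y,u\in\R^r$ and all real functions $\psi_i$,
\[
\V_y\Big(\sum_i\psi_i(X_i)+\ip uS\Big)\le\frac32\Big(\sum_i\V_y\psi_i(X_i)+\sigma^2|u|^2\Big).
\]
\end{pro}

The proof, in Appendix \ref{app:main}, alternates two steps. Increasing the number of summands by a small fixed fraction worsens the constant in part (b) by a bounded amount. Adding Gaussian noise of variance $O(\log m)$ then restores the constant and yields log-concavity. After $O(\log m)$ rounds all summands are present, and the variance spent is $O(\log^2m)$.

\begin{pro}[\textbf{privacy, variance and MSE}]\label{pro:priv}
In Definition \ref{def:mech}, suppose that
\begin{equation}\label{eq:cond}
m/\log m\ge C_0\,n\sqrt{2\rho}.
\end{equation}
\textbf{(a)} The mechanism is $\rho$-zCDP.\newline
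\textbf{(b)} For every $\x$ and $u$, $\V\ip u{\s^*}\le\sigma^2|u|^2$ and $\E\exp\ip u{\s^*-\E\s^*}\le\exp(\sigma^2|u|^2/2)$.\newline
\textbf{(c)} If $2\le|\X|<\infty$ and every $\mu_i$ is uniform, then for every $\x$,
\[
\E|\s^*-\s(\x)|^2\le\Delta^2\left(\frac1{2m}+\frac{m\log|\X|}{\rho n^2}\right).
\]
For $n\sqrt\rho\ge2$ and the least $m$ satisfying Eqn \eqref{eq:cond}, this is $O\big(\Delta^2\log|\X|\,\log(n\sqrt\rho)/(n\sqrt\rho)\big)$.
\end{pro}

The proof is in Appendix \ref{app:priv}. Part (b) is a multivariable counterpart of the error bound of Liu (2016): no linear combination of the sanitized statistics is more variable than it would be without the constraints. It does not control the bias toward the reference distribution, which is included in part (c). The rate in part (c) exceeds that of the projection mechanism (Nikolov et al., 2013) by a factor of order $\sqrt{\log|\X|}\,\log(n\sqrt\rho)$.

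\begin{rem}[\textbf{size of the released data set}]
One may take $m=n$ whenever $\rho\le1/(2C_0^2\log^2n)$. For any fixed budget, $m=O(n\log n)$ suffices. The classical smoothing bound $\sqrt m/2$ would instead require $m\ge\rho n^2/2$, and at that size the bound in part (c) does not tend to zero.
\end{rem}

The Gibbs sampler picks one record uniformly at random and redraws it from its conditional law given the others.

\begin{pro}[\textbf{sampling}]\label{pro:mix}
In the setting of Proposition \ref{pro:main}(b), the Gibbs sampler for $P_y$ has spectral gap at least $1/(2m^2)$ for every $y$. In the setting of Proposition \ref{pro:priv}(c), it is within total variation distance $\eta$ of the law \eqref{eq:mech}, from any initial state, after $m^2(m\log|\X|+\rho n^2+2\log(1/\eta))$ steps.
\end{pro}

The proof is in Appendix \ref{app:mix}. Each step takes $O(r|\X|)$ arithmetic operations. Stopping the sampler turns any $(\epsilon,\delta)$-DP guarantee of the exact law into $(\epsilon,\delta+(1+e^\epsilon)\eta)$-DP.

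\begin{pro}[\textbf{loss of privacy at small noise}]\label{pro:lower}
There is an absolute constant $C$ such that, whenever $n\ge2$ and $C/\log n\le\rho\le1$, the following holds. There are a finite domain $\X$, a map $q$ with $\Delta=2$, reference distributions $\mu_1,\ldots,\mu_n$, and two neighboring data sets on which the mechanism with $m=n$ has output laws at total variation distance at least $0.99$.
\end{pro}

The proof is in Appendix \ref{app:lower}. In particular, $\log m$ in Proposition \ref{pro:main} cannot be replaced by $o(\sqrt{\log m})$.

\section{Examples}\label{sec:examples}
We revisit the two statistics in the simulation studies of Liu (2016), assuming Eqn \eqref{eq:cond}.

\subsection{Covariance Matrix}
Let $\X=[-1,1]^p$ and $q(x)=(x,xx^T)$, so that we may take $\Delta^2=4p+2p^2$. The mechanism sanitizes the means and the covariance matrix jointly. The released matrix is the sample covariance of $\x^*$, so it is positive semidefinite and obeys all bounds on variances and correlations. If the $\mu_i$ are uniform on the cube and $m>p$, it is positive definite with probability one. Zero variances and correlations of $\pm1$, which boundary inflation produces, therefore do not occur.

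\subsection{Proportions}
Let $\X$ be the set of cells of a multiway table, and let $q$ list the cell indicators of $t$ marginal tables, or of the $t$ layers of a hierarchy. We may take $\Delta^2=2t$. The released proportions are nonnegative multiples of $1/m$, sum to one within each table, and agree wherever tables overlap. The privacy condition involves neither $t$ nor the pattern of overlap. In the setting of Proposition \ref{pro:priv}(c), the bound on the average squared error per table is also free of $t$. Structural zeros and public group sizes can be built into the $\mu_i$ without affecting parts (a) and (b).

\section{Discussion}\label{sec:discussion}
For averages over records and a product reference distribution, Gaussian truncation is private under any data-implied constraints once the noise passes a logarithmic threshold. Proposition \ref{pro:main} also bears on inference from the ordinary Gaussian mechanism. Above the same threshold, its output has a log-concave sampling density under every model with independent records. On a finite domain with the model parameter held fixed, Proposition \ref{pro:mix} bounds the spectral gap of Gibbs imputation of the confidential records. This imputation is the inner step of data augmentation (Ju et al., 2022).

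The results have three limitations. First, we locate the threshold only between $\sqrt{\log m}$ and $\log m$. Second, the constant $C_0$ obtained from the proof is too large for practical calibration. Third, the proof uses the product form of the reference distribution. It does not cover equal weighting of all attainable tables, or exactly published margins other than the sizes of disjoint groups.

\section*{Appendix}
\appendix
\numberwithin{equation}{section}

\section{Proof of Proposition \ref{pro:main}}\label{app:main}
The constant $\kappa$ below is a variant of spectral independence (Anari et al., 2020), and Lemma \ref{lem:grow}(b) adapts the trickle-down argument of Oppenheim (2018). Lemma \ref{lem:noise} removes one summand at a time, as in the cavity method (Talagrand, 2011), and splits the Gaussian into two parts, as in Bauerschmidt and Bodineau (2019).

A \emph{system} is a list of independent random vectors in a Euclidean space of any dimension, each with a finite support of diameter at most $1$. A support point may be listed several times with different labels, and functions may depend on the labels. Write $g=\log f$. Differentiating Eqn \eqref{eq:f} gives, for any function $F$ of the summands,
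\begin{equation}\label{eq:deriv}
\sigma^2\nabla g=\E_yS-y,\qquad \sigma^2\nabla\E_yF=\cov_y(S,F),\qquad \sigma^4\nabla^2g=\cov_y(S)-\sigma^2I.
\end{equation}
The last identity is the equivalence in part (a).

A superscript $(i)$ refers to the system with $X_i$ removed. Under $P_y$, given $X_i=x$, the other summands have law $P^{(i)}_{y-x}$. The marginal of $X_i$ is
\begin{equation}\label{eq:marg}
p_{i,y}(x)=\Pr(X_i=x)\,f^{(i)}(y-x)/f(y).
\end{equation}
Given functions $\psi_i$ and a vector $u$, put
\[
\phi=\sum_i\psi_i(X_i)+\ip uS,\qquad N(y)^2=\sum_i\V_y\psi_i(X_i)+\sigma^2|u|^2,\qquad G(y)=\E_y\phi-\ip uy.
\]
The functions $N^{(i)}$ and $G^{(i)}$ use the same $u$ and the same $\psi_j$ for $j\ne i$. By the law of total variance,
\begin{equation}\label{eq:total}
\sum_xp_{i,y}(x)N^{(i)}(y-x)^2\le N(y)^2.
\end{equation}

For a system and a point $y$, let $\lambda$ be the least constant with $\V_y\phi\le\lambda N(y)^2$ for all $(\psi_i)$ and $u$. Let $\kappa(k,\sigma)$ be the supremum of $\lambda$ over all $y$ and all systems with at most $k$ summands. For every function $F$ of the summands,
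\begin{equation}\label{eq:dual}
\sum_i\V_y\E_y(F\mid X_i)\le\lambda\V_yF.
\end{equation}
Indeed, with $\psi_i=\E_y(F\mid X_i)$ and $u=0$, the left side is $N^2=\cov_y(F,\phi)\le(\lambda N^2\V_yF)^{1/2}$.

\begin{lem}[\textbf{adding summands}]\label{lem:grow}
\textbf{(a)} If $\sigma\ge20$, then $\kappa(16,\sigma)\le2$.\newline
\textbf{(b)} If $k_0\ge16$ and $\kappa(k_0,\sigma)\le2$, then $\kappa(\lfloor17k_0/16\rfloor,\sigma)\le3$.
\end{lem}
\begin{proof}
(a) Fix a possible value $s_0$ of $S$. As a function of $S$, the weight $\exp(-|y-S|^2/2\sigma^2)$ is proportional to $\exp(\ip{y-s_0}S/\sigma^2)\exp(-|S-s_0|^2/2\sigma^2)$. The first factor preserves independence, and the second lies in $[e^{-128/\sigma^2},1]$. Comparing variances with those under the resulting product law gives $\V_y\sum_i\psi_i\le e^{128/\sigma^2}\sum_i\V_y\psi_i$. Also $\V_y\ip uS\le64|u|^2$. By Cauchy--Schwarz, $\lambda\le e^{128/\sigma^2}+64/\sigma^2\le2$.

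(b) Let $k\ge17$, suppose $\kappa(k-1,\sigma)\le3$, and take a system with $k$ summands. Conditioning on $X_i$ and using Eqn \eqref{eq:total},
\[
\V_y\phi\le\V_y\E_y(\phi\mid X_i)+\kappa(k-1,\sigma)N(y)^2.
\]
Average over $i$, apply Eqn \eqref{eq:dual}, and take $\phi$ attaining $\lambda$. This gives
\begin{equation}\label{eq:trickle}
\lambda(1-\lambda/k)\le\kappa(k-1,\sigma).
\end{equation}
Since $4(1-4/k)>3$, no such system has $\lambda=4$. Now multiply all support points by $t\in[0,1]$, keeping their labels. Modulo constants in the $\psi_i$, $N^2$ is a positive definite form on a fixed finite-dimensional space, so $\lambda$ is continuous in $t$. At $t=0$ the labels are independent and $S=0$, so $\lambda\le1$. Hence $\lambda<4$ at $t=1$, and Eqn \eqref{eq:trickle} gives $\kappa(k,\sigma)\le\kappa(k-1,\sigma)+16/k$. These increments sum to at most $1$ over $k_0<k\le17k_0/16$, so the claim follows by induction.
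\end{proof}

\begin{lem}[\textbf{smoothness}]\label{lem:smooth}
Let $\sigma\ge40$ and $\kappa(k,\sigma)\le3$. In every system with at most $k$ summands, the following bounds hold, with derivatives taken in $y$.\newline
\textbf{(a)} $\|\nabla^2g\|_{\rm op}\le2/\sigma^2$, $\ \|\nabla^2\log p_{i,y}(x)\|_{\rm op}\le4/\sigma^2$, and $|\nabla\log p_{i,y}(x)|\le2/\sigma^2$. Either $N\equiv0$, or $N>0$ and $|\nabla\log N|\le2/\sigma^2$.\newline
\textbf{(b)} For $|v|,|w|\le1$ and $j\ge0$, $\ |\partial_v^j\partial_wG(y)|\le j!\,(20/\sigma)^jN(y)$.
\end{lem}
\begin{proof}
(a) Taking $\psi_i=0$ shows $\cov_y(S)\preceq3\sigma^2I$ for every $y$. The two Hessian bounds follow from Eqns \eqref{eq:deriv} and \eqref{eq:marg}. Moreover,
\[
\nabla\log p_{i,y}(x)=\sum_{x'}p_{i,y}(x')\big(\nabla g^{(i)}(y-x)-\nabla g^{(i)}(y-x')\big),
\]
which has norm at most $2/\sigma^2$. The claim on $N$ follows from
$\V_y\psi_i=\frac12\sum_{x,x'}p_{i,y}(x)p_{i,y}(x')(\psi_i(x)-\psi_i(x'))^2$.

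(b) Put $T=(S-\E_yS)/\sigma^2$. For real $\zeta$,
\begin{equation}\label{eq:holo}
G(y+\zeta)-G(y)=\frac{\E_y[(\phi-\E_y\phi)e^{\ip\zeta T}]}{\E_ye^{\ip\zeta T}}-\ip u\zeta.
\end{equation}
Reweighting $P_y$ by $e^{\ip\zeta T}$ gives $P_{y+\zeta}$. The covariance bound therefore yields $1\le\E_ye^{\ip\zeta T}\le\exp(3|\zeta|^2/2\sigma^2)$.

Now let $\zeta=\zeta_1+\mathrm i\zeta_2$ be complex with $|\zeta|\le\sigma/10$, and extend $\ip\cdot\cdot$ bilinearly. The denominator in Eqn \eqref{eq:holo} has modulus
\[
\E_ye^{\ip{\zeta_1}T}\,\big|\E_{y+\zeta_1}e^{\mathrm i\ip{\zeta_2}T}\big|\ge1-\tfrac12\V_{y+\zeta_1}\ip{\zeta_2}T\ge0.985.
\]
By Cauchy--Schwarz, the numerator has modulus at most $\sqrt3\,e^{0.03}N(y)$. Also $|\ip u\zeta|\le N(y)/10$. So the right side of Eqn \eqref{eq:holo} is holomorphic on this ball and bounded by $2N(y)$. Cauchy's estimate for $\zeta=sv+tw$ with $|s|,|t|\le\sigma/20$ bounds the derivative by $2N(y)\,j!\,(20/\sigma)^{j+1}$, and $\sigma\ge40$ finishes the proof.
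\end{proof}

The next lemma says that a very smooth function changes little under a unit shift \emph{relative to its own norm}, up to an exponentially small term. The relative form is what allows the errors to be summed over all summands.

\begin{lem}[\textbf{shifts}]\label{lem:shift}
There is an absolute constant $c_0>0$ with the following property. Let $K\ge1$ be an integer, $\tau=1000\sqrt K$ and $0<\ell\le c_0/K$. Let $\omega(y)=\exp(-|y-\theta|^2/2\tau^2+W(y))$ with $\|\nabla^2W\|_{\rm op}\le\ell^2$. Let $B>0$ satisfy $|\nabla\log B|\le\ell$, and let $A$ be smooth with $|\partial_v^jA|\le j!\,\ell^jB$ for all unit vectors $v$ and all $j\ge0$. Then for $|z|\le1$,
\[
\|A(\cdot+z)-A\|_{L^2(\omega)}\le0.01\,\|A\|_{L^2(\omega)}+2^{-K}\|B\|_{L^2(\omega)}.
\]
\end{lem}
\begin{proof}
By Fubini's theorem and Minkowski's inequality, it suffices to prove the bound on each line parallel to $z$. Put $\beta=\ell^2\tau^2$, so that $\beta K\le10^6c_0^2$, and take $c_0$ small enough that $\beta\le1/2$. Parametrize the line by arclength $s$ in the direction of $z$, with origin at the maximum of $\omega$ on the line. By homogeneity, assume $\omega(0)=B(0)=1$. With $\gamma_t(s)=e^{-ts^2/2}$ and $t_\pm=(1\pm\beta)/\tau^2$, we have $\gamma_{t_+}\le\omega\le\gamma_{t_-}$.

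Let $P$ be the Taylor polynomial of $A$ at $0$ of degree at most $K-1$. Expansion in Hermite polynomials gives
\[
\|P'\|_{L^2(\gamma_t)}\le\sqrt{Kt}\,\|P\|_{L^2(\gamma_t)},\qquad \|sP\|_{L^2(\gamma_t)}\le2\sqrt{K/t}\,\|P\|_{L^2(\gamma_t)},
\]
and the same holds for every polynomial of degree less than $K$. The second inequality says $-\frac d{dt}\int P^2\gamma_t\le(2K/t)\int P^2\gamma_t$. Hence, for small $c_0$,
\[
\int P^2\gamma_{t_-}\le(t_+/t_-)^{2K}\int P^2\gamma_{t_+}\le4\int P^2\omega.
\]
Applying the first inequality to each term of the Taylor expansion of $P(s+|z|)$ about $s$ gives
\[
\|P(\cdot+|z|)-P\|_{L^2(\omega)}\le(e^{\sqrt K/\tau}-1)\|P\|_{L^2(\gamma_{t_-})}\le0.01\,\|P\|_{L^2(\omega)}.
\]

By Taylor's theorem, the remainder $R=A-P$ satisfies $|R(s)|\le e^{\ell|s|}(\ell|s|)^K$ for all real $s$. Since $\ell\tau\le1$, Gaussian moment bounds show that $R$ and $R(\cdot+|z|)$ have $L^2(\omega)$ norms at most $\sqrt\tau\,(C\ell\tau\sqrt K)^K$, for an absolute $C$. On the other hand, $\int B^2\omega\ge\int e^{-2\ell|s|}\gamma_{t_+}\ge\tau/C$. As $\ell\tau\sqrt K\le1000c_0$, both remainder norms are at most $2^{-K}\|B\|_{L^2(\omega)}/3$ for small $c_0$. The triangle inequality completes the proof.
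\end{proof}

From now on fix
\[
K=\lceil\log_2(300m)\rceil,\qquad\tau=1000\sqrt K,\qquad C_1=\max(10^4,20/c_0).
\]

\begin{lem}[\textbf{adding noise}]\label{lem:noise}
Let $k\le m$, $\sigma\ge C_1K$ and $\kappa(k,\sigma)\le3$. Put $\tilde\sigma^2=\sigma^2+\tau^2$. Then $\kappa(k,\tilde\sigma)\le3/2$, and at scale $\tilde\sigma$ the function \eqref{eq:f} is log-concave for every system with at most $k$ summands.
\end{lem}
\begin{proof}
A tilde marks objects at scale $\tilde\sigma$. Fix a system, a point $\theta$, functions $\psi_i$ and a vector $u$. Let $\pi$ be the probability density proportional to $f(y)\exp(-|y-\theta|^2/2\tau^2)$. Convolving the two Gaussians shows that $\tilde P_\theta=\int P_y\,\pi(y)dy$. By Lemma \ref{lem:smooth}(a) and $\sigma\ge10\tau$, we have $-\nabla^2\log\pi\succeq50\sigma^{-2}I$. The variance inequality of Brascamp and Lieb (1976) then gives, for smooth $F$,
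\begin{equation}\label{eq:BL}
\V_\pi F\le\frac{\sigma^2}{50}\E_\pi|\nabla F|^2.
\end{equation}

\noindent\textbf{Step 1: an orthogonality relation.} Consider families $a=(a_1,a_2,\ldots;a_\star)$, where $a_i(x,y)$ is real for $x$ in the support of $X_i$ and $a_\star(y)$ is a vector. Give them the semi-inner product
\[
[a,a']=\E_\pi\Big(\sum_i\cov_y\big(a_i(X_i,y),a_i'(X_i,y)\big)+\sigma^2\ip{a_\star(y)}{a'_\star(y)}\Big),\qquad\|a\|^2=[a,a].
\]
Define four such families:
\[
a=\big(\psi_i(x);\,u\big),\quad b=\big(G^{(i)}(y-x);\,\nabla G(y)\big),\quad b^0=\big(-\ip{\nabla G(y)}x;\,\nabla G(y)\big),\quad e=b-b^0.
\]
The $i$th component of $a+b$ is
\[
h_i(x,y)=\psi_i(x)+G^{(i)}(y-x)=\E_y(\phi\mid X_i=x)-\ip uy.
\]
By Eqn \eqref{eq:deriv}, its last component $u+\nabla G=\nabla\E_y\phi$ satisfies
\begin{equation}\label{eq:last}
\sigma^2(u+\nabla G)=\cov_y(S,\phi)=\sum_i\cov_y(X_i,h_i).
\end{equation}
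These two formulas give
\begin{equation}\label{eq:orth}
[a,a+b]=\E_\pi\V_y\phi,\qquad[b^0,a+b]=0.
\end{equation}

\noindent\textbf{Step 2: $e$ is small.} Put $H^2=\E_\pi\sum_i\V_yh_i$. We claim that
\begin{equation}\label{eq:err}
\|e\|\le0.03\,\|b\|+0.01\,H+0.01\,\|a\|/\sqrt m.
\end{equation}
For functions $F$ of an index $i$, three points $x,x',x''$ of the $i$th support, and $y$, set
\[
\|F\|_*^2=\frac12\sum_i\sum_{x,x',x''}\int F^2\,p_{i,y}(x)p_{i,y}(x')p_{i,y}(x'')\,\pi(y)dy.
\]
With $w=x'-x$, define
\[
A(y)=\partial_wG^{(i)}(y-x'),\qquad B(y)=N^{(i)}(y-x'),
\]
\[
D(y)=G^{(i)}(y-x)-G^{(i)}(y-x')=\int_0^1A(y+tw)\,dt.
\]
Then $\|e\|=\|D-\partial_wG\|_*$ and $\|D\|_*\le\|b\|$. By Eqn \eqref{eq:total}, $\|B\|_*\le\sqrt m\,\|a\|$.

Differentiating $G(y)=\sum_{x''}p_{i,y}(x'')h_i(x'',y)$ gives
\[
\partial_wG(y)=\sum_{x''}p_{i,y}(x'')A(y+x'-x'')+\cov_y\big(h_i,\partial_w\log p_{i,y}(X_i)\big).
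\]
By Lemma \ref{lem:smooth}(a), the covariance is at most $2\sigma^{-2}(\V_yh_i)^{1/2}$ in absolute value. Jensen's inequality in $x''$ therefore yields
\begin{equation}\label{eq:split}
\|e\|\le\|D-A\|_*+\|A(\cdot+x'-x'')-A\|_*+0.01\,H.
\end{equation}

Fix $i,x,x',x''$, and apply Lemma \ref{lem:shift} with $\ell=20/\sigma$ and $\omega=\pi\,p_{i,y}(x)p_{i,y}(x')p_{i,y}(x'')$. Lemma \ref{lem:smooth}(a) gives $\|\nabla^2W\|_{\rm op}\le14/\sigma^2\le\ell^2$. The hypotheses on $A$ and $B$ follow from Lemma \ref{lem:smooth} for the system without $X_i$. (If $B\equiv0$, then $A\equiv0$ and there is nothing to prove.) Use the shifts $x'-x''$ and $tw$, integrate over $t$, and sum by Minkowski's inequality. Each of the first two terms in Eqn \eqref{eq:split} is then at most
\[
\xi=0.01\,\|A\|_*+2^{-K}\sqrt m\,\|a\|.
\]
In particular $\|A\|_*\le\|b\|+\xi$. Since $2^K\ge300m$, this gives $0.99\,\xi\le0.01\|b\|+\|a\|/(300\sqrt m)$, and Eqn \eqref{eq:err} follows.

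\medskip
\noindent\textbf{Step 3: the bound on $\kappa$.} By Eqn \eqref{eq:orth}, $\|a+b\|^2=[a+e,a+b]$, so $\|a+b\|\le\|a\|+\|e\|$. Since $H\le\|a+b\|$ and $\|b\|\le\|a\|+\|a+b\|$, Eqn \eqref{eq:err} gives $\|e\|\le0.04(\|a\|+\|a+b\|)$. Hence $\|a+b\|\le1.1\|a\|$. By Eqns \eqref{eq:BL} and \eqref{eq:orth},
\[
\V_{\tilde P_\theta}\phi=\E_\pi\V_y\phi+\V_\pi\E_y\phi\le[a,a+b]+\tfrac1{50}\|a+b\|^2\le\tfrac32\|a\|^2.
\]
The law of total variance gives $\|a\|\le\tilde N(\theta)$. Thus $\kappa(k,\tilde\sigma)\le3/2$.

\medskip
\noindent\textbf{Step 4: log-concavity.} Take every $\psi_i=0$. Then $G=\sigma^2\partial_ug$, $\|a\|=\sigma|u|$, $H\le\|b\|$ and $[e,a]=0$. As $|\cov_y(X_i,h_i)|^2\le\V_yh_i$, Eqn \eqref{eq:last} gives
\[
\sigma|u|\le\sigma|\nabla G|+\frac{\sqrt m}\sigma\Big(\sum_i\V_yh_i\Big)^{1/2}.
\]
Hence $\|a\|\le2\sqrt m\,\|b\|$, and Eqn \eqref{eq:err} becomes $\|e\|\le0.06\|b\|$. By Eqn \eqref{eq:orth},
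\[
[a,b]+\|b\|^2=[e,a+b]=[e,b]\le0.06\,\|b\|^2.
\]
Finally, $\tilde f$ is a constant multiple of the convolution of $f$ with a Gaussian of variance $\tau^2$. Differentiating that convolution twice and using Eqn \eqref{eq:BL},
\[
\sigma^4\partial_u^2\log\tilde f(\theta)=\sigma^4\big(\E_\pi\partial_u^2g+\V_\pi\partial_ug\big)=[a,b]+\V_\pi G\le(-0.94+0.02)\|b\|^2\le0.\qedhere
\]
\end{proof}

\noindent\textbf{Completion of the proof.} By adding constant summands and enlarging $C_0$, we may assume $m\ge16$. Let $J=\lceil33\log m\rceil$, and put $\sigma_j^2=\sigma^2-(J-j)\tau^2$ for $0\le j\le J$. Since $K=O(\log m)$ and $J\tau^2=O(\log^2m)$, a large enough $C_0$ ensures $\sigma_0\ge C_1K$.

Put $k_0=16$ and $k_{j+1}=\min(m,\lfloor17k_j/16\rfloor)$. Then $k_{j+1}\ge\min(m,33k_j/32)$, so $k_J=m$. Lemma \ref{lem:grow}(a) gives $\kappa(k_0,\sigma_0)\le2$. If $\kappa(k_j,\sigma_j)\le2$, then Lemma \ref{lem:grow}(b) gives $\kappa(k_{j+1},\sigma_j)\le3$, and Lemma \ref{lem:noise} gives $\kappa(k_{j+1},\sigma_{j+1})\le3/2$. The last round proves parts (a) and (b) for finite supports.

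For general supports, round each $X_i$ to a finite net inside its support. As the nets become finer, the functions \eqref{eq:f} converge pointwise to $f$, and log-concavity passes to the limit. \hfill$\square$

\section{Proof of Proposition \ref{pro:priv}}\label{app:priv}
The summands $q(x_i^*)/m$ have supports of diameter at most $\Delta/m$, and Eqn \eqref{eq:cond} says that $\sigma\ge C_0(\Delta/m)\log m$. After rescaling, Proposition \ref{pro:main}(a) shows that $g=\log f$ is concave.

\medskip
\noindent\textbf{Part a)}: Let $y=\s(\x)$ and $y'=\s(\x')$ for neighbors $\x,\x'$, and put $z=\alpha y+(1-\alpha)y'$. Completing the square gives
\[
(\alpha-1)D_\alpha(P_y\|P_{y'})=\alpha(\alpha-1)\frac{|y-y'|^2}{2\sigma^2}+g(z)+(\alpha-1)g(y')-\alpha g(y).
\]
Since $y=z/\alpha+(1-1/\alpha)y'$, concavity makes the sum of the last three terms nonpositive. Also $|y-y'|^2/2\sigma^2\le\rho$.

\medskip
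\noindent\textbf{Part b)}: The function $u\mapsto\log\E_y\exp\ip u{S-\E_yS}$ and its gradient vanish at $0$. Its Hessian is $\cov_{y+\sigma^2u}(S)\preceq\sigma^2I$. Both bounds follow.

\medskip
\noindent\textbf{Part c)}: Let $\mu$ be uniform on $\X^m$ and $y=\s(\x)$. For any law $Q$ on $\X^m$,
\[
\E_Q|S-y|^2+2\sigma^2\,\mathrm{KL}(Q\|\mu)=2\sigma^2\big(\mathrm{KL}(Q\|P_y)-g(y)\big),
\]
so the left side is smallest at $Q=P_y$. Compare with the law $Q$ of $m$ records drawn from $\x$ with replacement. It has $\E_Q|S-y|^2\le\Delta^2/(2m)$ and $\mathrm{KL}(Q\|\mu)\le m\log|\X|$. As $\mathrm{KL}(P_y\|\mu)\ge0$, the bound follows from Eqn \eqref{eq:sigma}. With $t=n\sqrt\rho\ge2$, the least admissible $m$ satisfies $t\le m=O(t\log t)$, which gives the rate. \hfill$\square$

\section{Proof of Proposition \ref{pro:mix}}\label{app:mix}
We use the local-to-global argument of Alev and Lau (2020). For a function $F$ of the summands, let $V_j$ be the average of $\E_y\V_y(F\mid X_i,\,i\in I)$ over all sets $I$ of size $j$. Appendix \ref{app:main} gives $\kappa(m,\sigma)\le3/2$. Applying Eqn \eqref{eq:dual} to the $m-j$ unconditioned summands yields
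\[
V_{j+1}\ge\Big(1-\frac3{2(m-j)}\Big)V_j,\qquad0\le j\le m-2.
\]
Therefore $V_{m-1}\ge\frac14\prod_{k=3}^m(1-2/k)\,V_0\ge V_0/(2m^2)$. Here $V_0=\V_yF$ and $V_{m-1}$ is the Dirichlet form of the Gibbs sampler, which proves the gap.

The transition operator is an average of orthogonal projections, so its eigenvalues are nonnegative. After $T$ steps, the total variation distance is thus at most $p_{\min}^{-1/2}\exp(-T/2m^2)$, where $p_{\min}$ is the smallest stationary probability. Since $|\s^*-\s(\x)|\le\Delta$, we have $\log(1/p_{\min})\le m\log|\X|+\rho n^2$. \hfill$\square$

\section{Proof of Proposition \ref{pro:lower}}\label{app:lower}
We work with totals in place of averages, so in this appendix $\sigma=\Delta/\sqrt{2\rho}=\sqrt{2/\rho}\ge1$. Put $\eta=e^{-2\pi^2\sigma^2}$. A Gaussian restricted to the half-integers has variance slightly above $\sigma^2$. We amplify this excess into a Curie--Weiss phase transition.

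\medskip
\noindent\textbf{Step 1: excess variance.} By Poisson summation, $\sum_{z\in\mathbb Z+1/2}e^{-(z-t)^2/2\sigma^2}$ is proportional to
\[
\Theta(t)=1+2\sum_{j\ge1}(-1)^j\eta^{j^2}\cos(2\pi jt).
\]
Here $0<\Theta(0)\le1$ and $\Theta''(0)\ge8\pi^2(\eta-4\eta^4)\ge70\eta$. The law on $\mathbb Z+1/2$ proportional to $e^{-z^2/2\sigma^2}$ therefore has variance $\sigma^2+\sigma^4\Theta''(0)/\Theta(0)\ge\sigma^2(1+70\eta)$. Its fourth moment is $O(\sigma^4)$.

For odd $M\ge3$, let $\nu$ be the symmetric law on $\mathbb Z+1/2$ proportional to $\binom M{M/2+z}e^{-z^2/2\sigma^2}$. The ratio of this binomial coefficient to the largest one lies in $[1-2z^2/M,1]$. So for some odd $M=O(\sigma^2/\eta)$, the variance $v$ of $\nu$ is at least $\sigma^2(1+4\eta)$. Put $b=(1+\eta)\sigma^2/v$, so that $0<b\le1-\eta$.

\medskip
\noindent\textbf{Step 2: the statistics.} Let $r=\lceil1000\sigma^2\eta^{-3}\rceil$. Then $rM+1\le e^{O(\sigma^2)}\le n$ if the constant in the proposition is large enough. Let $u=r^{-1/2}(1,\ldots,1)^T$ and $W=(I-b\,uu^T)^{1/2}$. Take $\X=\{0,1,\ldots,r,+,-\}$. Let $q(0)=0$ and $q(\pm)=\pm u/2$, and let $q(j)$ be the $j$th column of $W$. All these vectors have norm at most $1$.

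For each $j\in\{1,\ldots,r\}$, assign to $M$ positions the reference distribution on $\{0,j\}$ with odds $\exp(-(1-b)/2\sigma^2)$ for $j$. Assign the point mass at $0$ to the other positions. In the data sets $\x^\pm$, each group contains $(M+1)/2$ copies of its $j$. One further record equals $\pm$, and all remaining records are $0$. These two data sets are neighbors.

Let $M/2+z_j$ be the number of released records equal to $j$, and put $T=\ip uz$. The squared distance between the released and the true totals is
\[
\Big|W\big(z-\tfrac12\sqrt r\,u\big)\mp\tfrac12u\Big|^2=|z|^2-bT^2-(1-b)\sum_jz_j\mp\sqrt{1-b}\;T+\text{constant}.
\]
The reference odds cancel the term in $\sum_jz_j$. The two laws of $z$ are therefore $Q_\pm\propto e^{\pm\gamma T}Q$, where
\[
Q\propto e^{bT^2/2\sigma^2}\nu^{\otimes r},\qquad\gamma=\frac{\sqrt{1-b}}{2\sigma^2}\ge\frac{\sqrt\eta}{2\sigma^2}.
\]

\noindent\textbf{Step 3: separation.} Since $x\mapsto\cosh\sqrt x$ is convex, $\E_\nu e^{tz}\ge\cosh(t\sqrt v)$. Let $Y$ be a standard normal variable. Using $\log\cosh x\ge x^2/2-x^4/12$,
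\begin{align*}
\E_{\nu^{\otimes r}}e^{bT^2/2\sigma^2}&=\E\,e^{\sqrt b\,YT/\sigma}\ge\E\cosh^r\!\big(Y\sqrt{(1+\eta)/r}\big)\\
&\ge\frac1{\sqrt{2\pi}}\int\exp\Big(\frac{\eta x^2}2-\frac{x^4}{8r}\Big)dx\ge e^{\eta^2r/4}.
\end{align*}
The last step restricts the integral to $\eta r\le x^2\le2\eta r$ and uses $\eta r\ge10$. With $T_0=\sigma\eta\sqrt r/2$, it follows that
\[
Q(|T|\le T_0)\le\exp(T_0^2/2\sigma^2-\eta^2r/4)=e^{-\eta^2r/8}\le\tfrac12.
\]
By symmetry $Q(T>T_0)\ge1/4$. Since $\gamma T_0\ge\eta^{3/2}\sqrt r/(4\sigma)>7$,
\[
Q_+(T\le0)\le1/\E_Qe^{\gamma T}\le4e^{-\gamma T_0}<0.005.
\]
Likewise $Q_-(T\ge0)<0.005$. The probabilities of the event $T>0$ under the two output laws differ by more than $0.99$. \hfill$\square$

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt
Alev, V.\,L. and Lau, L.\,C. (2020). Improved analysis of higher order random walks and applications. \emph{STOC}.

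Anari, N., Koehler, F., and Vuong, T.-D. (2024). Trickle-down in localization schemes and applications. \emph{STOC}.

Anari, N., Liu, K., and Oveis Gharan, S. (2020). Spectral independence in high-dimensional expanders and applications to the hardcore model. \emph{FOCS}.

Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. \emph{Journal of Functional Analysis}, 276.

Blum, A., Ligett, K., and Roth, A. (2008). A learning theory approach to non-interactive database privacy. \emph{STOC}.

Brascamp, H.\,J. and Lieb, E.\,H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{Journal of Functional Analysis}, 22.

Bun, M. and Steinke, T. (2016). Concentrated differential privacy: simplifications, extensions, and lower bounds. \emph{TCC}.

Canonne, C., Kamath, G., and Steinke, T. (2020). The discrete Gaussian for differential privacy. arXiv:2004.00010.

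Dharangutte, P., Gao, J., Gong, R., and Yu, F.-Y. (2023). Integer subspace differential privacy. \emph{AAAI}; arXiv:2212.00936.

Eldan, R., Koehler, F., and Zeitouni, O. (2022). A spectral condition for spectral gap: fast mixing in high-temperature Ising models. \emph{Probability Theory and Related Fields}, 182.

Gong, R. and Meng, X.-L. (2020). Congenial differential privacy under mandated disclosure. arXiv:2008.10202.

Gopi, S., Lee, Y.\,T., and Liu, D. (2022). Private convex optimization via exponential mechanism. \emph{COLT}.

Holohan, N., Antonatos, S., Braghin, S., and Mac Aonghusa, P. (2020). The bounded Laplace mechanism in differential privacy. \emph{Journal of Privacy and Confidentiality}, 10.

Ju, N., Awan, J., Gong, R., and Rao, V. (2022). Data augmentation MCMC for Bayesian inference from privatized data. \emph{NeurIPS}.

Leake, J. and Mohammadi Yekta, M. (2026). Log-concavity and approximate counting for totally unimodular polytopes. arXiv:2609.39917.

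Lee, K.-A. and V\'azquez, J.\,L. (2003). Geometrical properties of solutions of the porous medium equation for large times. \emph{Indiana University Mathematics Journal}, 52.

Liu, F. (2016). Statistical properties of sanitized results from differentially private Laplace mechanism with univariate bounding constraints. arXiv:1607.08554.

McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. \emph{FOCS}.

Mikulincer, D. and Sohn, Y. (2025). Fast mixing in Ising models with a negative spectral outlier via Gaussian approximation. Preprint.

Nikolov, A., Talwar, K., and Zhang, L. (2013). The geometry of differential privacy: the sparse and approximate cases. \emph{STOC}.

Odlyzko, A.\,M. and Richmond, L.\,B. (1985). On the unimodality of high convolutions of discrete distributions. \emph{Annals of Probability}, 13.

Oppenheim, I. (2018). Local spectral expansion approach to high dimensional expanders, part I: descent of spectral gaps. \emph{Discrete \& Computational Geometry}, 59.

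Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum}, 34.

Talagrand, M. (2011). \emph{Mean Field Models for Spin Glasses, Volume I}. Springer.
\endgroup
\end{document}
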